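\documentclass[runningheads,envcountsame,envcountsect]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\sg}{\mathcal{G}}
\newcommand{\Smax}{S_{\vartriangle}}
\newcommand{\Smin}{S_{\triangledown}}
\newcommand{\init}{s_{\mathrm{init}}}
\newcommand{\Av}{\mathrm{Av}}
\newcommand{\Bel}{\mathrm{\Phi}}
\newcommand{\WP}{\mathrm{\Omega}}
\newcommand{\ple}{\preccurlyeq}

\begin{document}
\title{Sorting by Value: A Direct Convergence Proof for Widest Path
Value Iteration in Finite Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Direct Convergence Proof for Widest Path Value Iteration}
\institute{}
\maketitle

\begin{abstract}
For finite turn-based stochastic games with a reachability objective, the
bounded value iteration algorithm \emph{2WP-BVI} of Phalakarn, Tsai and Hasuo
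obtains upper bounds by iterating a \emph{widest path operator}. Their key
theorem says that the value function is the only fixed point of this operator.
It is proved by contradiction, using a fixed-point theory of widest path games,
and a further continuity argument gives convergence. In this paper, we obtain
both uniqueness and convergence from two short inductions. The main one
\emph{sorts the states by value} and shows that each iteration improves the
error bound at one more state. The proof needs no auxiliary operator, no end
components, and no continuity of the widest path operator. It also shows that
the upper bounds converge geometrically: with $n$ non-target states and least
positive transition probability $p$, their error after $kn$ iterations is at
most $(1-p^n)^k$.
\keywords{stochastic game \and bounded value iteration \and widest path \and
fixed point}
\end{abstract}

\section{Introduction}\label{sec:intro}

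\myparagraph{Stochastic Games.}
In a \emph{stochastic game (SG)}, two players steer a token through a finite set
of states. The owner of the current state picks an action, and the action
determines the distribution of the next state. Maximizer wants the token to
visit a target set $T$, and Minimizer wants to prevent this. The probability of
a visit under optimal play from $s$ is the \emph{value} $V(s)$.

\myparagraph{Bounded Value Iteration.}
Iterating the Bellman operator $\Bel$ from the constant function $\bot=0$
gives lower bounds that converge to $V$. To know when to stop, \emph{bounded
value iteration (BVI)} also maintains upper bounds. These are harder to obtain.
The iterates of $\Bel$ from $\top=1$ can stall above $V$, because the states
of an \emph{end component}---a region in which the play can circulate
forever---support each other's overestimates.

The algorithm 2WP-BVI of Phalakarn, Tsai and Hasuo~\cite{PTH25}, which
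refines~\cite{PTHH20}, iterates the \emph{widest path operator} $\WP$ instead.
This operator rates a state by the bottlenecks of entire paths to $T$. The key
theorem of~\cite{PTH25} is that $V$ is the unique fixed point of $\WP$.

\myparagraph{The Previous Proof: via Maximality Inheritance.}
The proof in~\cite{PTH25}, the only one we know of, has several stages. It
expresses $\WP u$ as the least fixed point of an auxiliary operator. With this,
it shows that $V$ is a fixed point of $\WP$, and then that it is the least one.
Next it supposes that the greatest fixed point differs from $V$. Under suitable
strategies for the two players, a state with maximal gap passes that property on
to its successors (\emph{maximality inheritance}), which leads to a
contradiction. Finally, convergence of the iteration is deduced from a
cocontinuity lemma for $\WP$.

\myparagraph{A Direct Proof: Sorting by Value.}
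List the targets first, and then the other states by decreasing value. A path
from a non-target state $s$ to $T$ must at some point step from a state $x$
listed at or after $s$ to a state $y$ listed before $s$. The width of the path
is at most that of this one step. The step starts at a value $V(x)\le V(s)$, and
with positive probability it lands in $y$, where by induction the error bound
has already improved. So the error bound improves at $s$, too.

This shows that the iterates of $\WP$ cannot stall above $V$. A second induction
shows that they dominate ordinary value iteration. They are thus squeezed to $V$
from every starting point, and uniqueness follows.

\myparagraph{Contributions.}
For all finite SGs with the reachability objective, with no restriction on end
components, we give the following.
\begin{enumerate}
\item A direct proof of the key theorem~\cite[Thm.~5.5]{PTH25}, and of the
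termination and correctness of 2WP-BVI~\cite[Thm.~5.6]{PTH25}. We rely only on
two textbook facts, namely Knaster--Tarski's theorem and the correctness of
ordinary value iteration.
\item A geometric error bound for the over-approximation sequence of 2WP-BVI
(Lem.~\ref{lem:upper}). No rate is given in~\cite{PTH25}.
\end{enumerate}

\myparagraph{Organization.}
Definitions and the two textbook facts are in \S\ref{sec:prelim}. The proof is
in \S\ref{sec:proof}, followed by a comparison with that of~\cite{PTH25}. We
discuss the origins of its ingredients in \S\ref{sec:related} and conclude in
\S\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

We order real-valued functions on a set $S$ pointwise, writing $f\ple g$. The
least and greatest elements of $[0,1]^S$ are $\bot$ and $\top$. For a number
$c$, the function $f+c$ is $s\mapsto f(s)+c$; its values may exceed $1$.

\subsection{Stochastic Games}

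\begin{definition}[stochastic game $\sg$]\label{def:sg}
An \emph{SG} $\sg$ consists of a finite set $S=\Smax\uplus\Smin$ of states,
owned by Maximizer and Minimizer respectively; an initial state $\init$; a
target set $T\subseteq S$; a finite nonempty set $\Av(s)$ of actions for each
$s\in S$; and a probability distribution $\delta(s,a,\cdot)$ on $S$ for each
$s\in S$ and $a\in\Av(s)$.
\end{definition}

A \emph{step} is a triple $(x,a,y)$ with $a\in\Av(x)$ and $\delta(x,a,y)>0$. A
\emph{path} is an infinite sequence $x_0a_0x_1a_1\ldots$ in which every
$(x_j,a_j,x_{j+1})$ is a step. A \emph{strategy} of a player selects one
available action at each state of that player. We write $\sigma$ for Maximizer's
strategies and $\tau$ for Minimizer's. A path \emph{follows} a strategy if it
always uses the selected action at those states. A \emph{$\tau$-path} is a path
that follows $\tau$; Maximizer's actions on it are arbitrary.

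A pair $(\sigma,\tau)$ turns $\sg$ into a Markov chain. Let
$\mathcal{P}^{\sigma,\tau}_s(\lozenge T)$ be the probability that this chain
visits $T$ from $s$. The \emph{value function} is
$V(s):=\max_\sigma\min_\tau\mathcal{P}^{\sigma,\tau}_s(\lozenge T)$.

\subsection{Fixed Points and Value Iteration}

\begin{definition}[Bellman operator $\Bel$]
For $u\in[0,1]^S$, let $\phi_u(s,a):=\sum_{y\in S}\delta(s,a,y)\,u(y)$ and
\[
(\Bel u)(s):=
\begin{cases}
1 & \text{if } s\in T,\\
\max_{a\in\Av(s)}\phi_u(s,a) & \text{if } s\in\Smax\setminus T,\\
\min_{a\in\Av(s)}\phi_u(s,a) & \text{if } s\in\Smin\setminus T.
\end{cases}
\]
\end{definition}

The operator $\Bel$ is monotone. The next two theorems are the only results we
use without proof.

\begin{theorem}[value iteration; see, e.g., \cite{CH08}]\label{thm:vi}
We have $\Bel V=V$, and the increasing sequence $(\Bel^k\bot)_{k\in\mathbb N}$
converges to $V$.
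\end{theorem}

\begin{theorem}[Knaster--Tarski \cite{Tar55}]\label{thm:kt}
Every monotone map $\mathrm{\Gamma}\colon[0,1]^S\to[0,1]^S$ has a least fixed
point $\mu\mathrm{\Gamma}$ and a greatest fixed point $\nu\mathrm{\Gamma}$.
\end{theorem}

\subsection{The Widest Path Operator and 2WP-BVI}

\begin{definition}[path width $w_u$, widest path operator $\WP$ \cite{PTH25}]
\label{def:wp}
Let $u\in[0,1]^S$ and let $\rho=x_0a_0x_1a_1\ldots$ be a path. If $\rho$ never
visits $T$, its \emph{width} is $w_u(\rho):=0$. If it first visits $T$ at $x_m$,
then $w_u(\rho):=\min_{j<m}\phi_u(x_j,a_j)$, where the empty minimum is $1$. The
\emph{widest path operator} $\WP\colon[0,1]^S\to[0,1]^S$ is given by
\[
(\WP u)(s):=\min_\tau\max_\sigma\max\{w_u(\rho):
\rho\text{ starts at $s$ and follows $\sigma$ and $\tau$}\}.
\]
\end{definition}

The inner maximum exists because $w_u$ takes finitely many values. Maximizer's
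strategy can be dropped from the definition:
\begin{equation}\label{eq:wp}
(\WP u)(s)=\min_\tau\max\{w_u(\rho):\rho\text{ is a $\tau$-path from }s\}.
\end{equation}
Indeed, take a $\tau$-path that visits $T$, and delete the cycles before its
first visit. The width does not decrease. The resulting prefix repeats no state,
so it follows some $\sigma$, and we can continue it according to $\sigma$ and
$\tau$.

Widths are monotone in $u$, and hence so is $\WP$. In particular, the sequence
$(\WP^k\bot)_k$ is increasing and the sequence $(\WP^k\top)_k$ is decreasing.

\begin{definition}[2WP-BVI \cite{PTH25}]\label{def:alg}
Given $\sg$ and $\varepsilon>0$, \emph{2WP-BVI} computes $\ell_k:=\Bel^k\bot$
and $u_k:=\WP^k\top$ for $k=0,1,\ldots$ until
$u_k(\init)-\ell_k(\init)\le2\varepsilon$. It then returns
$\frac12(\ell_k(\init)+u_k(\init))$.
\end{definition}

\section{Our Proof}\label{sec:proof}

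Fix an SG as in Def.~\ref{def:sg}. Let $n:=|S\setminus T|$, and let $p\in(0,1]$
be the least value of $\delta(x,a,y)$ over all steps $(x,a,y)$.

\subsection{Bounds from Above and Below}

\begin{lemma}[bound from above]\label{lem:upper}
For all $k\in\mathbb N$, we have $\WP^{kn}\top\ple V+(1-p^n)^k$.
\end{lemma}
\begin{proof}
Enumerate $S\setminus T$ as $s_1,\ldots,s_n$ with $V(s_1)\ge\cdots\ge V(s_n)$,
and let $T_i:=T\cup\{s_1,\ldots,s_i\}$. Let $\tau$ select, at each $x\in\Smin$,
an action that minimizes $\phi_V(x,\cdot)$. Ties are broken arbitrarily in both
choices. Since $V=\Bel V$,
\begin{equation}\label{eq:super}
\phi_V(x,a)\le V(x)\quad
\text{for every step $(x,a,y)$ of a $\tau$-path with $x\notin T$.}
\end{equation}
Recall that $u_j=\WP^j\top$. Suppose that $u_j\ple V+c$, where $c\ge0$. We show,
by induction on $i=0,\ldots,n$, that
\begin{equation}\label{eq:claim}
u_{j+i}(s)\le V(s)+c-p^ic\quad\text{for all } s\in T_i.
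\end{equation}
As $T_n=S$ and $u_0\ple V+1$, applying the case $i=n$ repeatedly proves the
lemma.

The case $i=0$ holds since $V=1$ on $T$. Let $i\ge1$ and $u:=u_{j+i-1}$. Because
the iterates decrease, we have $u\ple V+c$, and (\ref{eq:claim}) holds on
$T_{i-1}$ by the induction hypothesis. It remains to bound $(\WP u)(s_i)$. By
(\ref{eq:wp}), it is enough to bound the width of each $\tau$-path $\rho$ from
$s_i$ that visits $T$.

Let $(x,a,y)$ be the first step of $\rho$ with $y\in T_{i-1}$. Up to and
including $x$, the path stays in $\{s_i,\ldots,s_n\}$. So this step counts
towards the width, and $V(x)\le V(s_i)$. The function $u-V$ is at most $c$
everywhere. At $y$, it is at most $c-p^{i-1}c$ by the induction hypothesis.
Using (\ref{eq:super}) and $\delta(x,a,y)\ge p$, we get
\[
w_u(\rho)\;\le\;\phi_u(x,a)
\;\le\;\phi_V(x,a)+c-\delta(x,a,y)\,p^{i-1}c
\;\le\;V(s_i)+c-p^ic,
\]
as required. \qed
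\end{proof}

\begin{lemma}[bound from below]\label{lem:lower}
For all $k\in\mathbb N$, we have $\Bel^k\bot\ple\WP^k\bot$.
\end{lemma}
\begin{proof}
Let $u:=\WP^k\bot$, so that $u\ple\WP u$. By induction on $k$ and the
monotonicity of $\Bel$, it suffices to show $\Bel u\ple\WP u$. Both sides are
$1$ on $T$.

Let $s\notin T$ and let $\tau$ be any strategy of Minimizer. Take $a:=\tau(s)$
if $s\in\Smin$, and take $a$ maximizing $\phi_u(s,\cdot)$ otherwise. Since
$\phi_u(s,a)$ is an average of $u$ over successors, some step $(s,a,y)$
satisfies
\[
(\Bel u)(s)\le\phi_u(s,a)\le u(y)\le(\WP u)(y).
\]
By (\ref{eq:wp}), some $\tau$-path from $y$ has width at least $(\WP u)(y)$.
Prepending the step gives a $\tau$-path from $s$ of width at least
$(\Bel u)(s)$. As $\tau$ was arbitrary, (\ref{eq:wp}) yields
$(\WP u)(s)\ge(\Bel u)(s)$. \qed
\end{proof}

\subsection{Uniqueness, Correctness and Convergence}

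\begin{theorem}[key theorem: unique fixed point of $\WP$]\label{thm:key}
For every SG as in Def.~\ref{def:sg}, we have $V=\mu\WP=\nu\WP$. Moreover,
$\WP^ku$ converges to $V$ for every $u\in[0,1]^S$.
\end{theorem}
\begin{proof}
By Lem.~\ref{lem:lower} and monotonicity,
\begin{equation}\label{eq:squeeze}
\Bel^k\bot\;\ple\;\WP^k\bot\;\ple\;\WP^ku\;\ple\;\WP^k\top.
\end{equation}
The left end converges to $V$ (Thm.~\ref{thm:vi}). The right end decreases to a
limit that is at most $V$ (Lem.~\ref{lem:upper}). Hence $\WP^ku$ converges to
$V$. If $u$ is a fixed point, this sequence is constant, so $u=V$. This applies
to $\mu\WP$ and $\nu\WP$, which exist by Thm.~\ref{thm:kt}. \qed
\end{proof}

\begin{theorem}\label{thm:alg}
For every SG as in Def.~\ref{def:sg} and every $\varepsilon>0$, 2WP-BVI
terminates, and its output differs from $V(\init)$ by at most $\varepsilon$.
\end{theorem}
\begin{proof}
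The $\ell_k$ increase to $V$ (Thm.~\ref{thm:vi}) and the $u_k$ decrease to $V$
(Thm.~\ref{thm:key}). Thus the interval $[\ell_k(\init),u_k(\init)]$ always
contains $V(\init)$, and its length is eventually at most $2\varepsilon$. The
output is the midpoint of such an interval. \qed
\end{proof}

The following example shows why the argument for Lem.~\ref{lem:upper} works for
$\WP$ and fails for $\Bel$.

\begin{example}
Let Maximizer own all of $s_1,s_2,s_3$ and the target $t$, with $s_3$ and $t$
absorbing. The only action at $s_1$ leads to $s_2$. At $s_2$, one action returns
to $s_1$, and another leads to $t$ or $s_3$ with probability $\frac12$ each. On
$(s_1,s_2,s_3)$ we have $V=(\frac12,\frac12,0)$, so these states are sorted.

The first state $s_1$ has no step into $T_0=\{t\}$. The operator $\Bel$ inspects
only the action at $s_1$, so the induction cannot start; indeed $\Bel\top=\top$.
For $\WP$, we may use the step from $s_2$ to $t$ instead, since every path from
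$s_1$ to $t$ contains it. Here $\WP\top=(1,1,0)$ and $\WP^2\top=V$.
\end{example}

\subsection{Comparison with the Previous Proof}\label{subsec:compare}

Both proofs take Thm.~\ref{thm:vi} and basic lattice theory for granted. Beyond
these, Lems.~\ref{lem:upper} and~\ref{lem:lower} and the identity (\ref{eq:wp})
replace the following parts of~\cite{PTH25}.
\begin{enumerate}
\item \emph{The inner fixed point.} The previous proof introduces an operator
$\mathrm{\Psi}_u$ and shows that $\WP u=\mu\mathrm{\Psi}_u$
\cite[Lem.~4.5]{PTH25}. This relates a minimum over memoryless strategies to a
local recursion. We work with paths throughout and need no such
characterization.
\item \emph{Three separate fixed-point claims.} The equalities $\WP V=V$,
$\mu\WP=V$ and $\nu\WP=V$ each have their own argument
in~\cite[Lem.~5.4(ii), Thm.~5.5]{PTH25}. We read all three off
(\ref{eq:squeeze}).
\item \emph{An optimal strategy in the widest path game.} The maximality
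inheritance argument ends by using that the actions chosen for Maximizer form an
optimal strategy for the widest path objective. This needs care with ties. For
$u=\top$, a self-loop and a move to the target both attain the maximum in the
local recursion, yet always taking the self-loop gives width $0$. We never
choose an optimal strategy in a widest path game, and our ties are arbitrary.
\item \emph{Cocontinuity.} To pass from uniqueness to convergence, the previous
proof shows that $\WP$ preserves infima of decreasing
chains~\cite[Lem.~5.4(i)]{PTH25}. We prove convergence first, so $\WP$ is never
exchanged with a limit.
\end{enumerate}
The Dijkstra-type procedure for evaluating $\WP$~\cite[Thm.~4.8]{PTH25} is a
separate result. Neither proof of the key theorem depends on it, and we do not
revisit it.

\section{Related Work}\label{sec:related}

The operator $\WP$, the algorithm, the uniqueness statement and
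Thm.~\ref{thm:alg} are due to~\cite{PTH25}. The observation behind
Lem.~\ref{lem:lower}, that an average over successors is at most the best
successor, is also used in~\cite[Lem.~5.4(ii)]{PTH25}. To our knowledge, the
argument for Lem.~\ref{lem:upper} is new. It draws on the following ideas.

\smallskip\textit{Gap maximizers and best exits}~\cite{KKKW18}.
Kelmendi et al.\ obtain convergent BVI for SGs by lowering the upper bound on an
end component to that of its best exit. Their proof considers the states of
maximal gap and derives a contradiction, as does the classical uniqueness proof
for Markov chains~\cite[Thm.~10.19]{BK08}. The recent BVI for stochastic parity
games~\cite{PH26} is also analyzed by contradiction, using end components. Our
step $(x,a,y)$ is an exit as well, but from the set $\{s_i,\ldots,s_n\}$, which
depends only on the order of the values.

\smallskip\textit{Widest paths and cuts}~\cite{PTHH20,EF70}.
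Widest paths entered BVI in~\cite{PTHH20}, where each iteration first reduces
the game to one player. Bounding the width of a path by a step that crosses a
given cut is the easy half of the bottleneck duality of Edmonds and
Fulkerson~\cite{EF70}.

\smallskip\textit{Ordering by value}~\cite{GH08}.
Gimbert and Horn solve SGs by searching for the order of the values of the
random vertices. We use such an order only in the analysis; the algorithm never
computes it.

\smallskip\textit{Geometric rates}~\cite{HM18,IM12}.
Bounds of the shape $(1-p^n)^k$ are familiar in other settings. Haddad and
Monmege~\cite{HM18} prove one for interval iteration on Markov decision
processes after end components have been eliminated. Ibsen-Jensen and
Miltersen~\cite{IM12} prove one for an iteration from below on simple stochastic
games. Lem.~\ref{lem:upper} concerns an iteration from above on a game whose end
components are left in place.

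\section{Conclusions and Future Work}\label{sec:concl}

We proved that, in every finite SG with the reachability objective, the iterates
of the widest path operator converge to the value function from any starting
point in $[0,1]^S$. Fixed-point uniqueness and the correctness of 2WP-BVI follow
at once. The central step is an induction along the states sorted by value.

The error bound of Lem.~\ref{lem:upper} guarantees a halving only after on the
order of $np^{-n}$ iterations, and it uses just one step of each path. We leave
open whether it is tight. A finer analysis might help to explain the performance
reported in~\cite{PTH25} on games with many end components.

\end{document}
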